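# Greedy One-Shot Sketches for Low Rank Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

The simplest learned sketch for low rank approximation is 1Shot1Vec, due to Indyk, Wagner and Woodruff. It hashes the rows of one training matrix into blocks and keeps the top singular vector of each block. It has been used in experiments, but the known guarantees come from other, randomly sampled vectors that are appended to it.

We ask whether the top vectors alone can suffice. With uniform hashing they need $\Omega(n/\log n)$ blocks, even for a matrix of rank two with $n$ rows. We show that hashing into blocks of geometrically varying sizes, still without looking at the data, gives additive error $\epsilon$ at rank $k$ with $O(\frac k\epsilon\log\frac{\epsilon n}{k})$ blocks. No data-oblivious choice of blocks does better.

The top vectors need not be accurate. If each captures an $\alpha$ fraction of the best possible mass in its block, the optimal size is $\Theta(\frac{k}{\alpha\epsilon}\log\frac{\alpha\epsilon n}{k})$. The guarantee also holds for test matrices that resemble the training matrix only in their row norms.

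## 1 Introduction

Sketching algorithms for low rank approximation (LRA) compress a matrix $A\in\mathbb R^{n\times d}$ to $SA$, where $S$ has $m\ll n$ rows, and then search the row space of $SA$ for a good rank-$k$ approximation. A standard choice of $S$ is CountSketch [5], which hashes the rows of $A$ into $m$ blocks and adds up each block with random signs. Data-driven LRA [11] keeps the blocks and replaces the signs by values fitted to training data.

**One-shot sketches.** Indyk, Wagner and Woodruff [12] fit these values in closed form from a single matrix. Their algorithm **1Shot1Vec** uses the top left-singular vector of each block. Their algorithm **1Shot2Vec** adds a second singular vector, sampled according to the squared singular values. They call a method *consistent* if the sketch trained on $A$ gives a good LRA of $A$. They prove that two runs of 1Shot2Vec with $\mathrm{poly}(k\log(n)/\epsilon)$ rows are consistent up to error $\epsilon\|A\|_F^2$.

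**Is the random vector needed?** The greedy choice is the one used to initialize gradient descent in [12], and it is reused in [15]. It can be much better than sampling rows, because it averages out noise. It also has an evident weakness. Random blocks resemble one another, so they may all report the same direction. This leads to our question:

> Can one choose blocks, without seeing the data, so that their *first* principal components always reveal the top $k$ components of the whole matrix? If so, how many blocks does it take?

### 1.1 Our Results

We answer both parts, up to constant factors.

**Greedy is consistent under geometric hashing.** Changing only the distribution of the hash function reduces the size of a consistent 1Shot1Vec sketch from $\Omega(n/\log n)$ to $O(\frac k\epsilon\log\frac{\epsilon n}k)$. There is still at most one non-zero per column, and we assume no spectral gap or incoherence.

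**Crude vectors suffice, and the sketch transfers.** Each block may return an adversarial vector that captures only an $\alpha$ fraction of its top squared singular value. This costs a factor $1/\alpha$ in size and does not limit the attainable accuracy. The sketch also works for test matrices with comparable row norms, whatever their singular vectors (Theorem 2.2). A weaker bound holds for all such choices of vectors simultaneously (Theorem 2.3).

**The size is optimal.** For $k\ge2$ we prove a matching lower bound in all four parameters $k,\epsilon,\alpha,n$. It allows overlapping blocks and arbitrary oblivious row weights. Keeping the top $t\le k/4$ vectors of each block does not reduce the number of rows either (Theorem 2.4). In contrast, a single run of 1Shot2Vec needs only $O(k/\epsilon)$ rows (Proposition 2.6). So the random vector is unnecessary for consistency, but it removes a logarithm that greedy sketches cannot avoid.

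**Limitations.** Our errors are additive, like the one-shot guarantee in [12], and the lower bound shows that this is unavoidable for greedy sketches. We determine the cost of the greedy rule; we do not claim that it beats row sampling in the worst case. We have not optimized constants or run experiments.

### 1.2 Preliminaries

**The SCW algorithm.** Let $B_k$ be a best rank-$k$ approximation of $B$. The algorithm $\mathrm{SCW}(S,B)$ returns a matrix closest to $B$ in Frobenius norm among those of rank at most $k$ whose rows lie in the row space of $SB$ (see [4] and [12, Lemma A.2]). Its error is
$$\mathrm{err}(S,B)=\|B-\mathrm{SCW}(S,B)\|_F^2-\|B-B_k\|_F^2 .$$
Let $U\in\mathbb R^{n\times k}$ hold the top $k$ left-singular vectors of $B$. If the columns of $X\in\mathbb R^{n\times k}$ lie in the row space of $S$, then $UX^\top B$ is a candidate for SCW. By the Pythagorean theorem,
$$\mathrm{err}(S,B)\le\|B^\top(X-U)\|_F^2. \tag{1}$$

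**Greedy sketches.** Hash values $\xi_1,\dots,\xi_n\in[m]$ define blocks $I_j=\{i:\xi_i=j\}$ and row submatrices $A^{(j)}$. For $0<\alpha\le1$, a unit vector $s$ is *$\alpha$-greedy* for a matrix $M$ if $\|s^\top M\|^2\ge\alpha\|M\|_2^2$.

A sketch is $\alpha$-greedy for $A$ if its $j$th row is supported on $I_j$ and is $\alpha$-greedy for $A^{(j)}$. Empty blocks give zero rows. A rule for choosing such a sketch is *local* if row $j$ depends only on $A$, $j$, $I_j$ and randomness independent of $\xi$. Thus 1Shot1Vec is a local 1-greedy rule.

We write $P_S$ for the orthogonal projection onto the row space of $SA$. Every 1-greedy sketch satisfies
$$\|A-AP_S\|_2^2\le\sum_j\sigma_2^2(A^{(j)})\le m\,\sigma_2^2(A).$$
This is the noise averaging mentioned above. For $A=[\mathbf 1\;\;I_n]$ the bound is $m$, whereas any $m$ rows of $A$ leave squared spectral error at least $(n-m)/(m+1)$.

### 1.3 Related Work

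Apart from [12], the closest work is by Li, Lin, Liu, Vakilian and Woodruff [15]. They form blocks from the data and use the top singular vector of each. Their guarantee comes from a concatenated ridge leverage score sample. The generalization bounds of [2, 17] compare training and test errors, without bounding either one. We know of no earlier rank-$k$ consistency guarantee for the top vectors alone.

In distributed PCA, combining local leading eigenvectors has been analyzed under statistical assumptions [7, 10]. There each machine reports as many components as are to be estimated. Worst-case summaries keep $O(k/\epsilon)$ components per block [8]. Black-box reductions from $k$-PCA to approximate 1-PCA use sequential deflation [14]. Our blocks report one vector each, and are all fixed in advance.

Several of our tools are borrowed. Bounding (1) through an unbiased estimator is the method of Frieze, Kannan and Vempala [9], who showed that $O(k/\epsilon)$ rows sampled by squared length suffice. Hashing at geometric rates is standard in streaming [13], and patterns like ours, with oblivious values, appear in [6]. Sampling rows that are contaminated by other rows is studied in [16]. Our lower bound averages over scales, as do lower bounds for radio broadcast [1]. The main new step is the exact cancellation of the bias created by data-dependent, and possibly adversarial, sketch values.

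## 2 Greedy One-Shot Sketches

### 2.1 Geometric Hashing

We first record that the original algorithm is not consistent at any useful size.

**Proposition 2.1.** *Let $k=2$ and $4\mid n$. There is an $n\times2$ matrix $A$ on which 1Shot1Vec, with uniform hashing into $m\le n/(16\ln n)$ blocks, has $\mathrm{err}(S,A)=\|A\|_F^2/4$ with probability at least $1-1/n$.*

Algorithm 1 arranges the blocks in levels, with $r$ blocks per level.

---

**Algorithm 1:** Greedy one-shot sketch with geometric hashing

**Input:** Training matrix $A\in\mathbb R^{n\times d}$, integer $1\le r\le n$.
**Output:** Sketch $S$ with $m\le r(\log_2(n/r)+3)$ rows.

1. Set $L=\lceil\log_2(2n/r)\rceil$, and create $r$ blocks at each level $\ell=1,\dots,L+1$.
2. Give each block $j$ at level $\ell$ probability $p_j=2^{-\min(\ell,L)}/r$.
3. Draw $\xi_1,\dots,\xi_n$ independently from $p$.
4. For each non-empty block $j$, set $S[j,I_j]$ to an $\alpha$-greedy vector for $A^{(j)}$.

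---

**Consistency and transfer.** Let $A$ and $B$ be non-zero matrices with rows $a_1,\dots,a_n$ and $b_1,\dots,b_n$. Given $\beta\ge1$, call row $i$ *exceptional* if
$$\frac{\|b_i\|^2}{\|B\|_F^2}>\beta\max\Big\{\frac{\|a_i\|^2}{\|A\|_F^2},\frac1n\Big\}.$$
Let $\delta$ be the fraction of $\|B\|_F^2$ that lies in exceptional rows.

**Theorem 2.2.** *Let $S$ be computed from $A$ by Algorithm 1 with any local $\alpha$-greedy rule. For every $k$, every fixed $B$ and every $\beta\ge1$,*
$$\mathbb E\,\mathrm{err}(S,B)\le\Big(\frac{1000\,\beta k}{\alpha r}+9\delta\Big)\|B\|_F^2 .$$
*In particular, $\mathbb E\,\mathrm{err}(S,A)\le\frac{1000k}{\alpha r}\|A\|_F^2$.*

Test matrices with nearly equal row norms are therefore handled whatever the training matrix was, with no oblivious sketch appended as a safeguard.

The proof only needs each block's vector to capture $\alpha$ times the largest squared row norm in the block. The power method, started at the coordinate of the longest row, meets this condition with $\alpha=1$ after any number of steps. Such training can be stopped at any time.

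**Non-local training.** Gradient descent couples the blocks, so it is not a local rule. The next theorem covers any training procedure that keeps the sketch $\alpha$-greedy.

**Theorem 2.3.** *Draw the blocks as in Algorithm 1. With suprema over all sketches on these blocks that are $\alpha$-greedy for $A$,*
$$\mathbb E\sup_S\|A-AP_S\|_2^2\le\frac{21}{\sqrt{\alpha r}}\|A\|_F^2,\qquad \mathbb E\sup_S\mathrm{err}(S,A)\le21\sqrt{\frac k{\alpha r}}\,\|A\|_F^2 .$$

### 2.2 Optimality

The lower bound holds in two models, each more general than hashing the rows and keeping one top vector per block.

* **Weighted blocks.** Diagonal matrices $D_1,\dots,D_m$ are drawn from any joint distribution that does not depend on $A$. Row $j$ of $S$ is $s_j^\top D_j$, where $s_j$ is $\alpha$-greedy for $D_jA$.
* **Several vectors per block.** Fix $t\le k/4$ and $\alpha=1$. Possibly overlapping blocks are drawn from any joint distribution that does not depend on $A$. A block of size $b$ contributes its top $\min(t,b)$ left-singular vectors, for at most $m$ rows in total.

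**Theorem 2.4.** *There is an absolute constant $c>0$ with the following property. Let $k\ge2$, $0<\epsilon\le1/512$ and $n\ge5k/(\alpha\epsilon)$. In either model, suppose that*
$$m\le c\,\frac{k}{\alpha\epsilon}\log\frac{\alpha\epsilon n}{k}.$$
*Then there are a non-zero $A\in\mathbb R^{n\times k}$ and a local rule for which $\mathrm{err}(S,A)\ge2\epsilon\|A\|_F^2$ with probability at least $0.7$. When $\alpha=1$, the rule may be prescribed in advance, with any tie-breaking.*

These matrices satisfy $A=A_k$, so the theorem also rules out every relative error guarantee at these sizes. Taking $r=\lceil1000k/(\alpha\epsilon)\rceil$ in Theorem 2.2 now answers our question.

**Corollary 2.5.** *Let $k\ge2$, $0<\epsilon\le1/512$ and $n\ge2000k/(\alpha\epsilon)$. The least number of oblivious blocks that guarantees $\mathbb E\,\mathrm{err}(S,A)\le\epsilon\|A\|_F^2$, for every $A$ and every local $\alpha$-greedy rule, is*
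$$\Theta\Big(\frac{k}{\alpha\epsilon}\log\frac{\alpha\epsilon n}{k}\Big).$$

For comparison, a short adaptation of [9] sharpens [12, Theorem 2.1].

**Proposition 2.6.** *One run of 1Shot2Vec, with uniform hashing into $m$ blocks, satisfies $\mathbb E\,\mathrm{err}(S,A)\le\frac km\|A\|_F^2$.*

### 2.3 Overview of Analysis

**Upper bounds.** Take $\alpha=1$ and $\|A\|_F=1$. A row of squared norm $w$ tends to dominate its block when that block has probability well below $w$. We then call it a *leader*. Under geometric hashing this happens with probability about $\min(1,rw)$ or more, at every scale of $w$. These are the probabilities of length-squared sampling.

A greedy vector must give its leader a substantial coefficient. It also gives coefficients to the other rows, and these need not have mean zero. However, a leader of squared norm $w$ meets any particular row with probability only $O(w)$. Its *expected* contamination therefore has squared norm at most $w/4$. Summing over the rows, the bias operator $\Gamma$ has norm at most $1/2$, and we cancel it exactly by inverting $I+\Gamma$. The inversion is only part of the proof, since SCW finds the best combination by itself.

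**Lower bound.** We hide $k-1$ directions among rows that all point in one background direction. The hidden mass may lie in many short rows or in a few long ones, which gives logarithmically many scales. A block that is too small for the scale misses the hidden rows. A block that is too large reports the background. Thus each block is useful at only a constant number of scales.

## A Proof of Theorem 2.2

Normalize $\|A\|_F=\|B\|_F=1$ and put $w_i=\|a_i\|^2$. Condition on the rule's own randomness, so that row $j$ of $S$ is a function of $I_j$. For a random vector or matrix, write $\mathrm{Var}\,f=\mathbb E\|f-\mathbb Ef\|_F^2$.

### A.1 Preliminaries

We use two properties of the hash distribution:
$$p_j\le\frac1{2r}\ \text{ for all }j,\qquad\sum_{j:\,p_j\le x}p_j\ge\min(1,rx)\ \text{ for all }x\ge\frac1{2n}. \tag{2}$$
For the second, let $\ell\ge1$ be the least integer with $2^{-\ell}/r\le x$. Then $\ell\le L$, and the levels from $\ell$ onward have total probability $2^{1-\ell}$. This equals $1$ if $\ell=1$, and exceeds $rx$ otherwise.

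The blocks are dependent, but this costs only a factor of two in variance. An analogous factor appears for random permutations in [3].

**Lemma A.1.** *If each $f_j$ is a function of $I_j$, then $\mathrm{Var}\sum_jf_j\le2\sum_j\mathrm{Var}\,f_j$.*

*Proof.* It suffices to treat scalar functions. Put
$$\phi_{j,i}=\frac{\mathbf 1[\xi_i=j]-p_j}{\sqrt{p_j(1-p_j)}},\qquad\phi_{j,J}=\prod_{i\in J}\phi_{j,i}\quad(J\subseteq[n]).$$
For fixed $j$, the $\phi_{j,J}$ form an orthonormal basis for the functions of $I_j$. Write $f_j=\sum_J\hat f_j(J)\phi_{j,J}$.

Let $R_{jj'}=\mathbb E\,\phi_{j,1}\phi_{j',1}$. This matrix is positive semidefinite with unit diagonal. The indicators $\mathbf 1[\xi_1=j]$ have covariance $\mathrm{diag}(p)-pp^\top$, so $R\preceq\mathrm{diag}(1/(1-p_j))\preceq2I$. By the Schur product theorem, the entrywise powers of $R$ satisfy
$$2I-R^{\circ t}=(2I-R)\circ R^{\circ(t-1)}\succeq0\qquad(t\ge1).$$
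Independence of the $\xi_i$ gives $\mathbb E\,\phi_{j,J}\phi_{j',J'}=\mathbf 1[J=J']R_{jj'}^{|J|}$. Hence
$$\mathrm{Var}\sum_jf_j=\sum_{J\ne\emptyset}\sum_{j,j'}R_{jj'}^{|J|}\hat f_j(J)\hat f_{j'}(J)\le2\sum_{J\neq\emptyset}\sum_j\hat f_j(J)^2.\qquad\square$$

### A.2 Row Classification

Let $\rho_i^A$ and $\rho_i^B$ be the total squared norms, in $A$ and in $B$, of the *other* rows in the block of $i$. Set
$$\tau_i=\max\Big\{\frac{\alpha w_i}{16},\frac1{2n}\Big\}.$$
Call $i$ *light* if $\tau_i=1/(2n)$, and *heavy* otherwise. Row $i$ is a *leader* if $p_{\xi_i}\le\tau_i$ and one of the following holds:

* $i$ is light and is alone in its block;
* $i$ is heavy and $\rho_i^A\le\alpha w_i/4$.

A block has at most one leader, and the leader of block $j$ is determined by $I_j$. Let $\chi_i$ indicate that $i$ is a leader, and let $\pi_i=\mathbb E\chi_i$.

**Lemma A.2.** *For all $i$ and all $l\ne i$,*
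$$\pi_i\ge\tfrac12\min(1,r\tau_i),\qquad\frac{1-\pi_i}{\pi_i}\le\frac2{r\tau_i},\qquad\Pr[\xi_l=\xi_i\mid\chi_i=1]\le\min\Big\{\tau_i,\frac{2\pi_i}r\Big\}.$$

*Proof.* Condition on $\xi_i=j$, where $p_j\le\tau_i$. A light row fails to lead with probability at most $np_j$. A heavy row fails with probability at most $4p_j/(\alpha w_i)$, by Markov's inequality. Both are at most $p_j/(2\tau_i)\le1/2$, so (2) gives the first bound.

If $r\tau_i\le1$, the second bound follows from the first. Otherwise every block has $p_j\le\tau_i$. Then $1-\pi_i\le1/(4r\tau_i)$ and $\pi_i\ge1/2$, which suffices.

For the third bound, condition again on $\xi_i=j$. The indicators $\mathbf 1[\xi_l=j]$, $l\neq i$, are independent, and removing another row from the block cannot stop $i$ from leading. Hence
$$\Pr[\xi_l=j\mid\xi_i=j,\chi_i=1]\le p_j\le\min(\tau_i,1/r).$$
By the first bound, $\min(\tau_i,1/r)\le2\pi_i/r$. $\square$

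**Lemma A.3.** *Let $S$ be any $\alpha$-greedy sketch, and let $i$ lead block $j$. Then row $j$ of $S$ is a non-zero multiple of $e_i+g_i$, where $g_i$ is supported on $I_j\setminus\{i\}$ and $\|g_i\|^2\le4/\alpha$. If $i$ is light, then $g_i=0$.*

*Proof.* The light case is immediate. In the heavy case, let $s$ be row $j$. Then
$$\sqrt{\alpha w_i}\le\|s^\top A\|\le|s(i)|\sqrt{w_i}+\sqrt{\rho_i^A}\le\big(|s(i)|+\sqrt\alpha/2\big)\sqrt{w_i}.$$
So $|s(i)|\ge\sqrt\alpha/2$, and we take $g_i=s/s(i)-e_i$. $\square$

The following quantity will bound the contribution of row $i$ to the variance:
$$C_i=(1-\chi_i)\big(\|b_i\|^2+\rho_i^B\big)+\chi_i\Big(\frac1{\pi_i}-1\Big)^2\|b_i\|^2+\chi_i\frac{4\rho_i^B}{\alpha\pi_i^2}.$$

**Lemma A.4.** *If row $i$ is not exceptional, then $\mathbb EC_i\le41\beta/(\alpha r)$.*

*Proof.* Such a row has $\|b_i\|^2\le16\beta\tau_i/\alpha$. By Lemma A.2, the two terms containing $\|b_i\|^2$ have total expectation
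$$\frac{1-\pi_i}{\pi_i}\|b_i\|^2\le\frac{32\beta}{\alpha r}.$$
Next, $\mathbb E\rho_i^B\le\sum_jp_j^2\le1/r$. Finally, Lemma A.2 gives $\mathbb E[\chi_i\rho_i^B]\le2\pi_i^2/r$, so the last term contributes at most $8/(\alpha r)$. $\square$

### A.3 Recovering Arbitrary Directions

Set $g_i=0$ when $i$ is not a leader. Let $T$ be the random $n\times n$ matrix with columns
$$Te_i=\frac{\chi_i}{\pi_i}(e_i+g_i).$$
By Lemma A.3, these columns lie in the row space of $S$.

**Lemma A.5 (bias).** *We have $\mathbb ET=I+\Gamma$, where $\|\Gamma e_i\|^2\le w_i/4$ for every $i$. In particular, $\|\Gamma\|_2\le\|\Gamma\|_F\le1/2$.*

*Proof.* The column $\Gamma e_i$ equals $\mathbb E[g_i\mid\chi_i=1]$, which is zero for light $i$. Let $i$ be heavy. We have $g_i(i)=0$, and for $l\ne i$ the entry $g_i(l)$ vanishes unless $\xi_l=\xi_i$. By Cauchy–Schwarz and Lemma A.2,
$$\Gamma_{li}^2\le\tau_i\,\mathbb E[g_i(l)^2\mid\chi_i=1].$$
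Summing over $l$ gives $\|\Gamma e_i\|^2\le4\tau_i/\alpha=w_i/4$. $\square$

**Lemma A.6 (variance).** *If a fixed $z\in\mathbb R^n$ vanishes on the exceptional rows, then $\mathrm{Var}(B^\top Tz)\le\frac{246\beta}{\alpha r}\|z\|^2$.*

*Proof.* Write $B^\top(Tz-z)=\sum_jf_j$, where
$$f_j=-\sum_{i\in I_j}(1-\chi_i)z_ib_i+\sum_{i\in I_j}\chi_iz_i\Big(\frac1{\pi_i}-1\Big)b_i+\sum_{i\in I_j}\frac{\chi_iz_i}{\pi_i}B^\top g_i .$$
By locality, $f_j$ is a function of $I_j$.

By Cauchy–Schwarz, the first sum has squared norm at most $\sum_{i\in I_j}(1-\chi_i)z_i^2(\|b_i\|^2+\rho_i^B)$. Each of the other two sums has at most one non-zero term, and $\|B^\top g_i\|^2\le4\rho_i^B/\alpha$. Therefore
$$\|f_j\|^2\le3\sum_{i\in I_j}z_i^2C_i .$$
Lemmas A.1 and A.4 give the claim, with constant $2\cdot3\cdot41=246$. $\square$

### A.4 Putting Everything Together

Let $U$ hold the top $k$ left-singular vectors of $B$, and put $Z=(I+\Gamma)^{-1}U$. This matrix does not depend on $\xi$. By Lemma A.5, $\|Z\|_2\le2$ and $\|Z\|_F^2\le4k$.

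Let $\Pi$ be the coordinate projection onto the exceptional rows, and take $X=T(I-\Pi)Z$ in (1). Applying Lemma A.6 to each column gives
$$\mathrm{Var}(B^\top X)\le\frac{984\,\beta k}{\alpha r}.$$

It remains to bound the bias, $U-\mathbb EX=(I+\Gamma)\Pi Z$. Exceptional rows have $w_i\le\|b_i\|^2$, so Lemma A.5 gives $\|\Gamma\Pi\|_F^2\le\delta/4$. Hence
$$\|B^\top(U-\mathbb EX)\|_F\le2\big(\|B^\top\Pi\|_F+\|\Gamma\Pi\|_F\big)\le3\sqrt\delta .$$
Adding the variance and the squared bias proves the theorem. $\square$

## B Proof of Theorem 2.3

Use the notation of Appendix A with $B=A$ and $\beta=1$, so that no row is exceptional. Put
$$M=A^\top A,\qquad R_i=\sum_{l\ne i:\,\xi_l=\xi_i}a_la_l^\top,\qquad N=\sum_i\frac{\chi_i}{\pi_i}\Big(a_ia_i^\top-\frac4\alpha R_i\Big).$$
The matrix $N$ depends on the blocks but not on the values in the sketch.

*Mean.* A light leader has $R_i=0$. For heavy $i$, Lemma A.2 gives $\mathbb E[R_i\mid\chi_i=1]\preceq\frac{\alpha w_i}{16}M$. Thus $\mathbb EN\succeq\frac34M$.

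*Variance.* Write $N-M=\sum_jF_j$, where
$$F_j=-\sum_{i\in I_j}(1-\chi_i)a_ia_i^\top+\sum_{i\in I_j}\chi_i\Big(\frac1{\pi_i}-1\Big)a_ia_i^\top-\sum_{i\in I_j}\frac{4\chi_i}{\alpha\pi_i}R_i .$$
Bound the Frobenius norm of each sum by its trace. A leader has $(\rho_i^A)^2\le\alpha w_i\rho_i^A/4$, so
$$\|F_j\|_F^2\le3\sum_{i\in I_j}w_iC_i .$$
Lemmas A.1 and A.4 give $\mathrm{Var}\,N\le246/(\alpha r)$.

Now let $S$ be any $\alpha$-greedy sketch, and put $Q=I-P_S$. If $SAy=0$, then Lemma A.3 shows that every leader satisfies
$$\langle a_i,y\rangle^2=(g_i^\top Ay)^2\le\frac4\alpha\,y^\top R_iy .$$
Hence $QNQ\preceq0$, and so $0\preceq\frac34QMQ\preceq Q(\mathbb EN-N)Q$. It follows that $\|QMQ\|_F\le\frac43\|N-\mathbb EN\|_F$ for all $S$ at once. Therefore
$$\mathbb E\sup_S\|QMQ\|_F\le\frac43\sqrt{\frac{246}{\alpha r}}\le\frac{21}{\sqrt{\alpha r}}.$$

The first claim follows because $\|AQ\|_2^2=\|QMQ\|_2\le\|QMQ\|_F$. For the second, the candidate $UU^\top AP_S$ gives
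$$\mathrm{err}(S,A)\le\|U^\top AQ\|_F^2\le\sqrt k\,\|AQA^\top\|_F=\sqrt k\,\|QMQ\|_F.\qquad\square$$

## C Proof of Theorem 2.4

### C.1 The Hard Matrices

The first $g$ coordinates of $\mathbb R^k$ are *background* coordinates, where $g=1$ in the weighted model and $g=2t$ in the other. The remaining $\kappa=k-g\ge k/2$ coordinates are *hidden*.

Let $\mu=32\epsilon\le1/16$. Let $\mathcal H$ be the set of powers of two in $[1,\alpha\epsilon n/(5k)]$, so that $|\mathcal H|=\Omega(\log(\alpha\epsilon n/k))$. For a scale $h\in\mathcal H$, draw the rows of $A$ independently:

* with probability $\alpha\mu/h$, the row is $\sqrt{h/\alpha}\,e_v$ for a uniform hidden $v$;
* otherwise it is $e_v$ for a uniform background $v$.

Let $V$ be the projection of the row space of $SA$ onto the hidden coordinates. We will show in both models that, for an absolute constant $C_0$,
$$\sum_{h\in\mathcal H}\mathbb E_h\dim V\le C_0\,\alpha\mu m. \tag{3}$$
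Since the blocks are independent of $A$, we may fix them when proving (3). We will use the geometric series bound
$$\sum_{h\in\mathcal H}\min\{hx,1/(hx)\}\le4\qquad(x>0). \tag{4}$$

### C.2 Weighted Blocks

Fix a non-zero $D=D_j$. Scale it so that its squared diagonal entries $d_i$ sum to one. Let $Y$ be the sum of $d_i$ over the hidden rows. The columns of $DA$ are orthogonal. The first has squared norm $1-Y$, and each of the others has squared norm at most $hY/\alpha$.

If $hY<1/2$, then $1-Y>hY$, so the normalized first column is $\alpha$-greedy. Let the rule choose that column whenever it is $\alpha$-greedy, and a top singular vector otherwise. When $\alpha=1$ and $hY<1/2$, every rule must make this choice, up to sign. The resulting row of $SA$ is a multiple of $e_1$. Thus $\dim V$ is at most the number of blocks with $hY\ge1/2$.

If $hY\ge1/2$, then also $Y'=\sum_{i\text{ hidden}}\min(1,hd_i)\ge1/2$. Since $\mathbb EY'\le\alpha\mu\le1/4$, Chebyshev's inequality gives
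$$\Pr[hY\ge1/2]\le16\,\frac{\alpha\mu}h\sum_i\min(1,h^2d_i^2)=16\alpha\mu\sum_{i:\,d_i>0}d_i\min\Big\{hd_i,\frac1{hd_i}\Big\}.$$
By (4), the sum over $h$ is at most $64\alpha\mu$. Summing over the $m$ blocks proves (3).

### C.3 Several Vectors per Block

Here $\alpha=1$. Fix a block of size $b\ge1$, and let $N_v$ count its rows in direction $e_v$. Its Gram matrix is diagonal, with entries $N_v$ on background coordinates and $hN_v$ on hidden ones. Let $\Lambda$ be the $t$th largest of the $2t$ background counts.

Call a hidden $v$ *exposed* if $N_v\ge1$ and $hN_v\ge\Lambda$. The rows of $SA$ that come from this block vanish on all other hidden coordinates. So $\dim V$ is at most the total number of exposures over all blocks.

Put $q=\mu/(h\kappa)$. A given $v$ is exposed with probability at most $qb$. If $b<t$, summing over $v$ and $h$ gives at most $2\mu b$, which is $2\mu$ per row of $S$.

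Suppose next that $b\ge100th$. Exposure then requires one of two events.

* $N_v\ge b/(16th)$. Since $\kappa\ge2t$, the mean $qb$ is at most half this threshold. By Chebyshev's inequality, the probability is at most $qb\,(32th/b)^2$.
* $N_v\ge1$ and $\Lambda<b/(16t)$. Condition on one specified row having direction $e_v$. Some $t$ background coordinates must together receive fewer than $b/16$ of the other $b-1$ rows. Each of those rows lands in a given set of $t$ background coordinates with probability at least $15/32$. Hoeffding's inequality and a union bound give conditional probability at most $4^te^{-0.3b}\le e^{-b/4}\le(th/b)^2$. Summing over the specified row, the event has probability at most $qb\,(th/b)^2$.

Together with the bound $qb$ for $b<100th$, this shows that for every $b$,
$$\Pr[v\text{ is exposed}]\le10^4\,qb\min\{1,(th/b)^2\}=10^4\,\frac{\mu t}\kappa\min\Big\{\frac b{th},\frac{th}b\Big\}.$$
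By (4), the sum over $v$ and $h$ is at most $4\cdot10^4\mu t$. A block with $b\ge t$ uses $t$ rows of $S$, so (3) follows.

### C.4 Putting Everything Together

For small enough $c$, the hypothesis on $m$ and (3) give a scale $h$ with $\mathbb E_h\dim V\le\kappa/20$. Fix this scale.

The number of rows of $A$ in a given hidden direction is binomial with mean $\nu=\alpha\mu n/(h\kappa)\ge160$. By Chebyshev's inequality, it is below $\nu/2$ with probability at most $1/40$. The hidden rows have expected total squared norm $\mu n$. By Markov's inequality, each of the following therefore holds with probability at least $0.9$:

* $\dim V\le\kappa/2$;
* at least $3\kappa/4$ hidden directions have at least $\nu/2$ rows each;
* $\|A\|_F^2\le2n$.

Assume all three, and let $P$ be the orthogonal projection onto $\mathbb R^g\oplus V$. This space contains the row space of $SA$, and $\sum_{v>g}P_{vv}\le\kappa/2$. Since $A=A_k$ and $A^\top A$ is diagonal,
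$$\mathrm{err}(S,A)\ge\sum_{v>g}(A^\top A)_{vv}(1-P_{vv})\ge\frac{h\nu}{2\alpha}\cdot\frac\kappa4=\frac{\mu n}8\ge2\epsilon\|A\|_F^2 .$$
This has probability at least $0.7$ over $A$ and the sketch together. By averaging, it has probability at least $0.7$ for some fixed $A$. $\square$

## D Uniform Hashing

**Proof of Proposition 2.1.** Let $3n/4$ rows equal $e_1$ and $n/4$ rows equal $e_2$. If $N_1$ and $N_2$ count these rows in a given block, then
$$\Pr[N_2\ge N_1]\le\mathbb E\,3^{(N_2-N_1)/2}\le\exp\Big(-\frac nm\Big(1-\frac{\sqrt3}2\Big)\Big)\le e^{-n/(8m)}\le n^{-2}.$$
So with probability at least $1-1/n$, every row of $SA$ is a non-zero multiple of $e_1$. The error is then $n/4$. $\square$

**Proof of Proposition 2.6.** Fix a unit vector $u$ and condition on the blocks. Let $\sigma_{j1}\ge\sigma_{j2}\ge\cdots$ be the non-zero singular values of $A^{(j)}$. Let $y_{jl}$ be the corresponding left-singular vectors, padded with zeros, and put $\theta_j=\sum_{l\ge2}\sigma_{jl}^2$. The algorithm keeps $y_{j1}$, and samples an index $l_j=l\ge2$ with probability $\sigma_{jl}^2/\theta_j$. Define
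$$x=\sum_j\Big(\langle u,y_{j1}\rangle y_{j1}+\frac{\theta_j}{\sigma_{jl_j}^2}\langle u,y_{jl_j}\rangle y_{jl_j}\Big),$$
omitting terms that do not exist. Then $x$ lies in the row space of $S$, and $A^\top x$ has conditional mean $A^\top u$.

The samples are independent, and $\theta_j\le\|A^{(j)}\|_F^2-\sigma_{jl}^2$ for every $l$. So the conditional variance is at most
$$\sum_j\theta_j\sum_{l\ge2}\langle u,y_{jl}\rangle^2\le\sum_j\Big(\|u_{I_j}\|^2\|A^{(j)}\|_F^2-\|u_{I_j}^\top A^{(j)}\|^2\Big)=\sum_{i<i':\,\xi_i=\xi_{i'}}\|u_ia_{i'}-u_{i'}a_i\|^2,$$
where the last step is Lagrange's identity. Each pair collides with probability $1/m$, so the expectation over the blocks is $(\|A\|_F^2-\|A^\top u\|^2)/m$. Apply this to each column of $U$ and use (1). $\square$
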